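# Exact Gain Thresholds for Continuous-time Distributed Heavy-ball Algorithms over Undirected and Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when the distributed heavy-ball algorithm of Yang and Ni converges. On any connected undirected graph, it reaches a minimizer from every initial state, for all convex costs with $\ell$-Lipschitz gradients whose sum has a minimizer, if and only if its gain satisfies $k\ell<2$. For strongly convex costs, $k\ell\le1$ and a bounded Laplacian norm, its worst-case exponential rate is found up to a constant factor. A variant that transmits two vectors instead of three has the exact threshold $k\ell<\alpha\beta(\alpha+\beta)$ for all damping coefficients $\alpha,\beta>0$. With the usual initialized eigenvector estimator, this threshold remains exact on strongly connected unbalanced directed graphs, provided that $\alpha+\beta\le\gamma/\sqrt3$, where $\gamma$ is the generalized algebraic connectivity. In that regime, consensus and stationarity are obtained without convexity, for smooth costs whose sum is bounded below.

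**Keywords:** Distributed optimization, heavy-ball algorithm, gradient tracking, absolute stability, directed graph.

## 1 Introduction

In distributed optimization, a network of agents minimizes a sum of private costs through local communication [1]. For first-order algorithms on undirected graphs, the admissible constant gains are well understood. The proportional-integral (PI) flow [2] needs no small gain. The discrete-time method of [3] admits the full step-size range of centralized gradient descent, whatever the network. Methods that tolerate arbitrary initial states on balanced directed graphs are given in [4].

Less is known when momentum is combined with gradient tracking. The distributed heavy-ball method [5] and the accelerated methods [6, 7] are analyzed under sufficient conditions that depend on the network. Other second-order flows appear in [8–10]. Exact conditions are delicate even for one agent, since a discrete-time heavy-ball method can converge on all quadratics in a class of strongly convex functions and cycle on another member [11, 12]. In a network, the agents also have different Hessians, so the Laplacian modes do not decouple.

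The closest work is that of Yang and Ni [13]. They couple the heavy-ball flow with a PI tracker [14], which avoids differentiating the gradients. For $s$-strongly convex costs with $\ell$-Lipschitz gradients, their Theorem 1 asserts asymptotic convergence on undirected graphs when

$$\frac{2\lambda_N+1}{4s-6\ell^2}<k<\lambda_2,\qquad \lambda_2+\lambda_N\le1,$$

where $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues. Remark 2 shows that these inequalities have no solution in the regime covered by their proof.

Directed graphs can destabilize dynamics that converge on undirected ones [15], and imbalance calls for an estimate of a left eigenvector [16]. Theorem 2 of [13] addresses this case under a connectivity condition involving $\ell$. Example 1 shows that it fails as stated for weighted graphs.

The contributions are the following.

1) For the unmodified undirected algorithm of [13], we prove that $k\ell<2$ is necessary and sufficient on every connected graph, with convexity in place of strong convexity (Theorem 1). For strongly convex costs and $k\ell\le1$, we give rate bounds that match up to a factor depending only on a bound for $\lambda_N$ (Theorem 2).

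2) For a variant with less communication, we find the exact convergence region in the gain and both damping coefficients, again for convex costs on any connected undirected graph (Theorem 3).

3) On strongly connected directed graphs, we give a condition for consensus and stationarity that needs no convexity. It is necessary and sufficient when $\alpha+\beta\le\gamma/\sqrt3$ (Theorem 4).

To our knowledge, no exact convergence region over these classes of costs has been published for a continuous-time algorithm combining momentum and gradient tracking. We do not claim faster convergence than the accelerated methods [6, 7].

Section 2 fixes the setting. Sections 3 and 4 treat undirected and directed graphs. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries

The graph has $N\ge2$ nodes and weights $a_{ij}\ge0$, with $a_{ij}>0$ when agent $i$ receives from agent $j$. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The graph is undirected if $a_{ij}=a_{ji}$. When it is also connected, the eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

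An $N\times N$ matrix acts on $\mathbf R^{nN}$ through its Kronecker product with $I_n$, and $A^+$ denotes the pseudoinverse. For $x=\mathrm{col}(x_1,\dots,x_N)$, put

$$x_{\rm av}=\frac1N\sum_ix_i,\qquad \bar x=1_N\otimes x_{\rm av},\qquad \hat x=x-\bar x.$$

Barred vectors are orthogonal to hatted ones. The letters $c,c_1,c_2,\dots$ denote positive constants that may change between formulas.

### 2.2 Problem formulation

Agent $i$ knows $f_i:\mathbf R^n\to\mathbf R$, and the network must solve

$$\min_{x\in\mathbf R^n}f(x),\qquad f=\sum_{i=1}^Nf_i.\tag{1}$$

**Assumption 1 (Connectivity).** The graph is strongly connected.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $\ell$-Lipschitz, and $f$ is bounded below.

**Assumption 3 (Convexity).** Each $f_i$ is convex, and $f$ has a minimizer.

For stacked vectors, let $F(x)=\sum_if_i(x_i)-\inf f$ and $G=\nabla F$. Given a gain $k>0$ and a minimizer $x^*$, write $\mathbf x^*=1_N\otimes x^*$ and

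$$\tilde x=x-\mathbf x^*,\qquad u=k[G(x)-G(\mathbf x^*)],\qquad B=k[F(x)-\langle G(\mathbf x^*),\tilde x\rangle].$$

Under Assumptions 2 and 3, the standard inequalities for smooth convex functions [17, Theorem 2.1.5] give

$$\|u\|^2\le k\ell\langle u,\tilde x\rangle,\qquad 0\le B\le\langle u,\tilde x\rangle.\tag{2}$$

Along any differentiable curve, $\dot B=\langle u,\dot x\rangle$.

## 3 Distributed convex optimization over undirected graphs

Throughout this section, the graph is undirected and satisfies Assumption 1.

### 3.1 Algorithm design

In stacked form, the algorithm of [13] is

$$\begin{cases}\dot x=v\\ \dot v=-v-y-Lx\\ \dot y=-y+kG(x)-Lz\\ \dot z=Ly.\end{cases}\tag{3}$$

We also study the following variant, with damping coefficients $\alpha,\beta>0$:

$$\begin{cases}\dot x=v\\ \dot v=-\alpha v-y-L(v+\alpha x)\\ \dot y=-\beta y+kG(x)-Lz\\ \dot z=kG(x)-Lz.\end{cases}\tag{4}$$

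We abbreviate $S=\alpha+\beta$, $P=\alpha\beta$ and $w=v+\alpha x$. Both vector fields are globally Lipschitz, so solutions exist for all time.

For each minimizer $x^*$, the equation $Lz^*=kG(\mathbf x^*)$ is solvable because $\sum_i\nabla f_i(x^*)=0$. The point $(\mathbf x^*,0,0,z^*)$ is then an equilibrium of both systems, which we call an *optimal equilibrium*.

**Remark 1.** In (3), agent $i$ transmits $x_i,y_i,z_i$. In (4), it transmits only $w_i,z_i$. The signal $q=kG(x)-Lz$ in (4) is the derivative-free form of the classical dynamic average consensus filter [18]. Neither algorithm needs $N$ or a special initial state.

### 3.2 Convergence analysis

We begin with the obstruction that already exists for one agent.

**Lemma 1.** Let $f_i(x)=\frac\ell2\|x\|^2$ for all $i$. If $k\ell\ge SP$, then (4) has a trajectory on which the agents agree and $x(t)\not\to0$. The same holds for (3) if $k\ell\ge2$.

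**Proof.** For identical initial states, all Laplacian terms vanish for all time. Each $x_i$ then solves $\dddot x_i+S\ddot x_i+P\dot x_i+k\ell x_i=0$, with $S=2$ and $P=1$ for (3). By the Routh–Hurwitz criterion, all solutions tend to zero only if $k\ell<SP$. □

For the converse, fix a trajectory of (3) and a minimizer $x^*$. Since $\bar z$ is constant, we can choose the optimal equilibrium so that $\tilde z=z-z^*$ has zero average. Define

$$C=L+L^2,\qquad E=I+C,\qquad J=L^{3/2},$$

$$p=-v-y-L\tilde x,\qquad \zeta=-(L^{1/2})^+(\tilde z+Lv+L\tilde x).$$

The map $(\tilde x,v,y,\tilde z)\mapsto(\tilde x,v,p,\zeta)$ is a linear bijection of the space in which the last component has zero average.

**Lemma 2.** In these coordinates, (3) becomes

$$\dot{\tilde x}=v,\qquad \dot v=p,\qquad \dot p=-u-2p-Ev-C\tilde x-J\zeta,\qquad \dot\zeta=J\tilde x.\tag{5}$$

**Proof.** Since $y+p+v=-L\tilde x$, we have $\dot\zeta=(L^{1/2})^+L^2\tilde x=J\tilde x$. Also,

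$$\dot p=-p+y-u+L\tilde z-Lv.$$

Substitute $y=-p-v-L\tilde x$ and $L\tilde z=-J\zeta-L^2v-L^2\tilde x$. □

The Lyapunov function will be of Lur'e–Popov type [19], that is, a quadratic form plus a multiple of $B$. The main point is that one multiple works for all Laplacian eigenvalues, up to the critical gain. Put $m=p+2v+E\tilde x$ and

$$\begin{aligned}W={}&\|m\|^2+\langle\zeta,E\zeta\rangle+\|p\|^2+\langle v,Ev\rangle\\&+4\langle J\zeta,v+\tilde x\rangle-2\|J\tilde x\|^2+2\langle\tilde x,C\tilde x\rangle.\end{aligned}$$

**Lemma 3.** For any input $u$, solutions of (5) satisfy

$$\begin{aligned}\dot W={}&\|u\|^2-2\langle u,\tilde x\rangle-4\langle u,v\rangle-\|u+C\tilde x+2p\|^2\\&-2\langle\tilde x,C\tilde x\rangle-\|(L-L^2)\tilde x\|^2.\end{aligned}\tag{6}$$

If $\lambda_N\le\Lambda$, then $W$ lies between two positive multiples of $\|(\tilde x,v,p,\zeta)\|^2$, with constants depending only on $\Lambda$.

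**Proof.** All the matrices are functions of $L$. After an orthogonal change of basis, it suffices to treat scalar variables with $L=\lambda\ge0$. Put $h=u+C\tilde x$, so that $\dot m=-h-J\zeta$. Then

$$\begin{aligned}
\tfrac{d}{dt}(m^2+E\zeta^2)&=-2hm-2J\zeta(p+2v),\\
\tfrac{d}{dt}(p^2+Ev^2)&=-2hp-4p^2-2J\zeta p,\\
\tfrac{d}{dt}\big(4J\zeta(v+\tilde x)-2J^2\tilde x^2\big)&=4J\zeta(p+v)+4\lambda^3\tilde x^2,\\
\tfrac{d}{dt}(2C\tilde x^2)&=4C\tilde xv.
\end{aligned}$$

The terms containing $\zeta$ cancel in the sum, which equals

$$-(h+2p)^2+(h^2-2hC\tilde x)-2h\tilde x-4uv+4\lambda^3\tilde x^2.$$

Now $h^2-2hC\tilde x=u^2-C^2\tilde x^2$ and $C^2-4\lambda^3=(\lambda-\lambda^2)^2$ give (6).

For $\lambda=0$, the form $W=m^2+\zeta^2+p^2+v^2$ is positive definite. For $\lambda>0$, run (5) with $u=0$. Its characteristic polynomial $(\sigma^2+\sigma+\lambda)(\sigma^2+\sigma+\lambda^2)$ is Hurwitz, so integrating (6) gives

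$$W(0)\ge2C\int_0^\infty\tilde x^2\,dt.$$

The integral vanishes only if $\tilde x\equiv0$, which forces $v=p=\zeta=0$. Thus $W$ is positive definite for every $\lambda\ge0$. Its coefficients are continuous in $\lambda$, so the bounds are uniform on $[0,\Lambda]$. □

**Theorem 1.** Fix a connected undirected graph and $k,\ell>0$. The following are equivalent.

1) $k\ell<2$.

2) For all costs satisfying Assumptions 2 and 3, every trajectory of (3) converges to an optimal equilibrium.

If $k\ell\ge2$, even the convergence of $x(t)$ to the minimizer fails for some strongly convex quadratic costs.

**Proof.** Lemma 1 gives necessity and the last assertion. Suppose that $\delta=2-k\ell>0$, and set

$$V=W+4B,\qquad \Theta=\langle u,\tilde x\rangle+\langle\tilde x,C\tilde x\rangle+\|u+C\tilde x+2p\|^2.$$

By (2) and (6),

$$\dot V\le-\tfrac\delta2\Theta.\tag{7}$$

Lemma 3 shows that the trajectory is bounded. By LaSalle's principle [19], $\Theta=0$ on its limit set, which is compact and invariant.

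On that set, $u=0$, $L\tilde x=0$ and $p=0$. Hence $v$ is constant along each trajectory in the set, and boundedness forces $v=0$. Equation (5) then gives $\zeta=0$, so $y=0$ and $\tilde z=0$. The agents agree and their gradients sum to zero. Every limit point is therefore an optimal equilibrium.

Finally, center $V$ at one of these limit points. It is nonincreasing and tends to zero along a sequence of times, so it tends to zero. □

**Remark 2.** The proof of [13, Theorem 1] requires $4s-6\ell^2>0$. Since $s\le\ell$, this number is at most $2/3$. The stated conditions then demand both $k>3/2$ and $k<\lambda_2\le1/2$. If a negative denominator is allowed, the conditions include cases with $k\ell\ge2$, where convergence fails by Lemma 1.

The same Lyapunov function determines the rate.

**Theorem 2.** Consider (3) on a connected undirected graph with $\lambda_N\le\Lambda$. Let Assumptions 2 and 3 hold and $k\ell<2$. For $0<s\le\ell$, put

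$$\rho=\min\Big\{ks,\ \frac{\lambda_2^3}{k\ell+\lambda_2}\Big\}.$$

1) If $f$ is strongly convex, every trajectory converges exponentially.

2) If each $f_i$ is $s$-strongly convex, then $\|\tilde x(t)\|=O(e^{-c(2-k\ell)\rho t})$, where $c>0$ depends only on $\Lambda$.

3) On the same graph, there are quadratic costs as in 2) and a trajectory for which $\|\tilde x(t)\|$ is not $o(e^{-4\rho t})$.

**Proof.** We first prove 2), with all constants depending only on $\Lambda$. Note that $\rho\le\lambda_2^2\le\Lambda^2$. Strong convexity and (2) give

$$\rho\|\tilde x\|^2\le\Theta,\qquad \|p\|^2\le c\Theta,\qquad B\le\Theta.\tag{8}$$

Let $\chi=\rho\langle J^+\zeta,m\rangle-2\rho\langle\tilde x,v\rangle$. Since $\rho\|J^+\|\le\sqrt{\lambda_2}$, we have $|\chi|\le cV$. From (5),

$$\dot\chi=\rho\big[\langle\hat x,m\rangle-\|\zeta\|^2-\langle\zeta,J^+(u+C\tilde x)\rangle-2\|v\|^2-2\langle\tilde x,p\rangle\big].$$

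The definition of $\rho$ yields

$$\rho\|J^+u\|^2\le\frac{\|u\|^2}{k\ell}\le\Theta,\qquad \rho\|J^+C\tilde x\|^2\le(1+\Lambda)\langle\tilde x,C\tilde x\rangle.$$

The second bound uses $\rho\le\lambda^2$ for each nonzero eigenvalue $\lambda$. Also, $|\langle\hat x,m\rangle|\le\|v\|^2+c(\|\tilde x\|^2+\|p\|^2)$. Young's inequality, (8) and Lemma 3 now give

$$\dot\chi\le-\tfrac\rho2(\|\zeta\|^2+\|v\|^2)+c\Theta\le-c_1\rho V+c_2\Theta.$$

Take $\varepsilon>0$ small, depending only on $\Lambda$. Then $V+\varepsilon\delta\chi$ lies between $V/2$ and $3V/2$, and by (7) its derivative is at most $-\varepsilon c_1\delta\rho V$. This proves 2).

For 1), let $f$ be $\mu$-strongly convex and put $e=\bar x-\mathbf x^*$. Inserting $G(\bar x)$ and using monotonicity gives

$$k^{-1}\langle u,\tilde x\rangle\ge\frac\mu N\|e\|^2-2\ell\|e\|\|\hat x\|.$$

Together with $\lambda_2\|\hat x\|^2\le\Theta$, this gives $\mu'\|\tilde x\|^2\le\Theta$ for some $\mu'>0$. The proof of 2) applies with $\mu'$ in place of $ks$.

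For 3), use the fact that a polynomial $\sigma^j+\dots+b_1\sigma+b_0$ with $b_0,b_1>0$ has a root of modulus at most $jb_0/b_1$. Indeed, the reciprocals of its roots sum to $-b_1/b_0$.

With $f_i=\frac s2\|x\|^2$, the average mode has polynomial $\sigma^3+2\sigma^2+\sigma+ks$. With $f_i=\frac\ell2\|x\|^2$, the mode of $\lambda_2$ has polynomial

$$\sigma^4+2\sigma^3+(1+\lambda_2+\lambda_2^2)\sigma^2+(k\ell+\lambda_2+\lambda_2^2)\sigma+\lambda_2^3.$$

One of the two has a root of modulus at most $4\rho$. The real or imaginary part of the corresponding exponential solution proves 3). □

**Remark 3.** For $k\ell\le1$ and $\lambda_N\le1$, the worst-case rate is thus $\rho$ up to absolute constants, on each graph. Since $\rho<2s/\ell$ for every admissible gain, (3) cannot attain the accelerated order $\sqrt{s/\ell}$.

**Theorem 3.** Fix a connected undirected graph and $\alpha,\beta,k,\ell>0$. Every trajectory of (4) converges to an optimal equilibrium, for all costs satisfying Assumptions 2 and 3, if and only if

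$$k\ell<\alpha\beta(\alpha+\beta).$$

**Proof.** Necessity is Lemma 1. For sufficiency, fix an optimal equilibrium and put

$$p=\dot v,\qquad \xi=p+Sv+P\tilde x,\qquad q=u-L\tilde z.$$

The variables $(\xi,\tilde z,p,v)$ are linear coordinates for the error. With $\tilde w=v+\alpha\tilde x$, we have $\dot{\tilde w}=-L\tilde w-y$ and $\xi=\dot{\tilde w}+\beta\tilde w$. Hence $\dot\xi=-L\xi-q$ and $\dot{\tilde z}=q$. Expanding squares gives

$$\begin{aligned}
\tfrac d{dt}\langle\tilde z,L\tilde z\rangle&=\|u\|^2-\|q\|^2-\|L\tilde z\|^2,\\
\tfrac d{dt}\langle\xi,L\xi\rangle&=\|q\|^2-\|\dot\xi\|^2-\|L\xi\|^2,\\
\tfrac d{dt}S(\|p\|^2+P\|v\|^2)&=\|\dot\xi\|^2-S^2\|p\|^2-\|\dot p+Pv\|^2,\\
\tfrac d{dt}S(\|\xi\|^2+\|\xi+\tilde z\|^2)&=-4S\langle\xi,L\xi\rangle-2S\langle u,\xi\rangle.
\end{aligned}$$

Let $V$ be the sum of these four differentiated quantities and $2S^2B$. It is positive definite and radially unbounded. Adding the identities and using (2), we obtain

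$$\dot V\le-2(SP-k\ell)\langle u,\tilde x\rangle-\|u+Sp\|^2-\|\dot p+Pv\|^2-\|L\xi\|^2-\|L\tilde z\|^2.$$

On the limit set, we find successively $u=0$, $p=0$, $v=0$, $L\tilde x=0$, $L\tilde z=0$ and $y=0$. Every limit point is an optimal equilibrium, and centering $V$ at one of them finishes the proof as in Theorem 1. □

## 4 Distributed optimization over directed graphs

The graph may now be directed and unbalanced. We combine (4) with the eigenvector estimator used in [13, 16]:

$$\begin{cases}\dot x=v\\ \dot v=-\alpha v-y-RL(v+\alpha x)\\ \dot y=-\beta y+kG(x)-RLz\\ \dot z=kG(x)-RLz\\ \dot r_i=\sum_ja_{ij}(r_j-r_i).\end{cases}\tag{9}$$

Here $r_i\in\mathbf R^N$ starts at the $i$-th unit vector, and $R=\mathrm{diag}(r_{11},\dots,r_{NN})$. The initial values of $x,v,y,z$ are arbitrary. We use the following standard facts.

**Lemma 4** (see [13, 16])**.** Under Assumption 1, there is a positive vector $d$ with $d^{\rm T}L=0$ and $\sum_id_i=1$. Put $D=\mathrm{diag}(d)$ and $M=DL$. Then $M1_N=M^{\rm T}1_N=0$, and the second smallest eigenvalue $\gamma$ of $(M+M^{\rm T})/2$ is positive. Moreover, $\|R(t)-D\|\le ce^{-\nu t}$ for some $\nu>0$.

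In particular, $\langle e,Me\rangle\ge\gamma\|\hat e\|^2$ for every $e\in\mathbf R^{nN}$. In this section, we write

$$K=k\ell,\qquad g=kG(x),\qquad q=g-Mz,\qquad m=\beta\bar v-\bar y,$$

$$\omega=(\bar g,\bar v,m,\hat x,\hat w,\hat y,\hat q),\qquad \eta=e^{-\nu t}(\|\omega\|+\|g\|).$$

The function $g(t)$ is locally Lipschitz, with $\|\dot g\|\le K\|v\|$. This and the differential relations below hold almost everywhere. The gain condition is

$$k\ell<\frac{\alpha\beta}{\alpha+\beta}\min\Big\{(\alpha+\beta)^2,\ \frac{\gamma^2}3\Big\}.\tag{10}$$

**Lemma 5.** Under Assumptions 1 and 2 and condition (10), there is a function $U(x,v,y,z)$ lying between two positive multiples of $F(\bar x)+\|\omega\|^2$ such that, along (9),

$$\dot U\le-c_1\|\omega\|^2+c_2\|\omega\|\eta.\tag{11}$$

**Proof.** First replace $R$ by $D$. Then

$$\begin{gathered}\dot{\bar v}=m-S\bar v,\qquad \dot m=-P\bar v-\bar g,\qquad \dot{\hat x}=\hat v=\hat w-\alpha\hat x,\\ \dot{\hat w}=-M\hat w-\hat y,\qquad \dot{\hat y}=-\beta\hat y+\hat q,\qquad \dot{\hat q}=-M\hat q+\dot{\hat g}.\end{gathered}\tag{12}$$

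*Step 1: the averages.* Let $\Phi=kF(x)-\langle g,\hat x\rangle$. This evaluates the local linear models at the average, a device also used in [6, 7]. It satisfies $\dot\Phi=\langle\bar g,\bar v\rangle-\langle\dot{\hat g},\hat x\rangle$. Adapting Barbashin's function for third-order equations [20], set

$$V_1=S\Phi+\langle\bar g,\bar v\rangle+\tfrac P2\|\bar v\|^2+\tfrac12\|m\|^2.$$

By (12),

$$\dot V_1=-SP\|\bar v\|^2+\langle\dot{\bar g},\bar v\rangle-S\langle\dot{\hat g},\hat x\rangle.$$

Since $\|\dot{\bar g}\|^2+\|\dot{\hat g}\|^2\le K^2(\|\bar v\|^2+\|\hat v\|^2)$, Young's inequality gives

$$\langle\dot{\bar g},\bar v\rangle\le K\|\bar v\|^2+\tfrac K2\|\hat v\|^2-\tfrac1{2K}\|\dot{\hat g}\|^2.$$

Also, $S|\langle\dot{\hat g},\hat x\rangle|\le\frac1{4K}\|\dot{\hat g}\|^2+KS^2\|\hat x\|^2$. With $\theta=KS^2/\alpha^2\ge K$, it follows that

$$\dot V_1\le-(SP-K)\|\bar v\|^2+\theta(\|\hat v\|^2+\alpha^2\|\hat x\|^2)-\tfrac1{4K}\|\dot{\hat g}\|^2.\tag{13}$$

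The last term will absorb the disagreement errors without using any of the margin $SP-K$.

*Step 2: the disagreements.* From (12),

$$\begin{aligned}
\tfrac d{dt}\alpha\|\hat x\|^2&=\|\hat w\|^2-\|\hat v\|^2-\alpha^2\|\hat x\|^2,&
\tfrac d{dt}\gamma\|\hat w\|^2&\le\|\hat y\|^2-\gamma^2\|\hat w\|^2,\\
\tfrac d{dt}\beta\|\hat y\|^2&\le\|\hat q\|^2-\beta^2\|\hat y\|^2,&
\tfrac d{dt}\gamma\|\hat q\|^2&\le\|\dot{\hat g}\|^2-\gamma^2\|\hat q\|^2.
\end{aligned}$$

Condition (10) implies $8K\theta<\beta^2\gamma^4$. We can therefore choose $b_1,b_2>0$ with

$$b_1\gamma^2>2\theta,\qquad b_2\beta^2>b_1,\qquad \frac{\gamma^2}{4K}>b_2.$$

Define

$$V_2=2\theta\alpha\|\hat x\|^2+b_1\gamma\|\hat w\|^2+b_2\beta\|\hat y\|^2+\frac\gamma{4K}\|\hat q\|^2.$$

Since $K<SP$, adding (13) yields

$$\dot V_1+\dot V_2\le-c\|(v,\hat x,\hat w,\hat y,\hat q)\|^2.\tag{14}$$

*Step 3: positivity.* Put $\Psi=\Phi+\frac K2\|\hat x\|^2$. For every vector $e$ with $\hat e=0$, smoothness gives

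$$0\le kF(\bar x+e)\le\Psi+\langle\bar g,e\rangle+\tfrac K2\|e\|^2.$$

Taking $e=0$ and $e=-\bar g/K$ gives $\Psi\ge kF(\bar x)$ and $\|\bar g\|^2\le2K\Psi$. Smoothness also gives $\Psi\le kF(\bar x)+K\|\hat x\|^2$. Moreover,

$$|\langle\bar g,\bar v\rangle|\le\sqrt{\frac K{SP}}\Big(S\Psi+\frac P2\|\bar v\|^2\Big),\qquad 2\theta\alpha>\frac{SK}2.$$

Thus $V_1+V_2$ lies between two positive multiples of $F(\bar x)+\|\omega\|^2$.

*Step 4: strict decrease.* By (12) and $\|\dot{\bar g}\|\le K\|v\|$,

$$\begin{aligned}\tfrac d{dt}\langle m,\bar g-\bar v\rangle&=-\langle P\bar v+\bar g,\bar g-\bar v\rangle+\langle m,\dot{\bar g}-m+S\bar v\rangle\\&\le-\tfrac12\|\bar g\|^2-\tfrac12\|m\|^2+c\|v\|^2.\end{aligned}$$

For small $\varepsilon>0$, the function $U=V_1+V_2+\varepsilon\langle m,\bar g-\bar v\rangle$ has the required bounds. By (14), it satisfies $\dot U\le-c_1\|\omega\|^2$.

Now restore $R(t)$. The formula for $\dot\Phi$ and the bound on $\dot g$ are unchanged, since they use only $\dot x=v$. The equations (12) acquire additive errors of norm at most $ce^{-\nu t}(\|\hat w\|+\|\hat z\|)$. These are $O(\eta)$, because $\gamma\|\hat z\|\le\|Mz\|=\|\hat g-\hat q\|$. As $U-S\Phi$ is a quadratic form in $\omega$, (11) follows. □

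**Theorem 4.** Let Assumptions 1 and 2 and condition (10) hold. For all initial values of $x,v,y,z$, algorithm (9) has the following properties.

1) The quantity $\|\hat x\|^2+\|\nabla f(x_{\rm av})\|^2$ is integrable on $[0,\infty)$ and tends to zero.

2) If $\|\nabla f\|^2\ge2\mu(f-\inf f)$ for some $\mu>0$, all $x_i$ converge exponentially to a common global minimizer. This includes the case of a strongly convex sum.

3) If Assumption 3 holds, all $x_i$ converge to a common minimizer.

Conversely, if $k\ell\ge\alpha\beta(\alpha+\beta)$, then on every graph 1) fails for some strongly convex quadratic costs and some initial state. Hence, when $\alpha+\beta\le\gamma/\sqrt3$, the condition $k\ell<\alpha\beta(\alpha+\beta)$ is necessary and sufficient.

**Proof.** Let $Q(t)=\int_0^t\|\omega\|^2d\tau$. Since $\|\dot g\|\le c\|\omega\|$, we have $\|g(t)\|\le\|g(0)\|+c\sqrt{tQ(t)}$. For all sufficiently large $t$, (11) therefore gives

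$$\dot U\le-c_3\|\omega\|^2+c_4e^{-2\nu t}(1+tQ(t)).$$

Choose a large $t_0$ with $c_4\int_{t_0}^\infty\tau e^{-2\nu\tau}d\tau\le c_3/2$. Since $U\ge0$ and $Q$ is nondecreasing, integration yields

$$\tfrac{c_3}2Q(t)\le c_3Q(t_0)+U(t_0)+\frac{c_4}{2\nu}.$$

Thus $Q$ is bounded, $\eta$ decays exponentially, and for large $t$,

$$\dot U\le-c_3\|\omega\|^2+ce^{-\nu t}.\tag{15}$$

It follows that $U$, $\omega$ and $\dot\omega$ are bounded, so $\omega\to0$ by Barbalat's lemma [19]. Statement 1) follows from

$$k\|\nabla f(x_{\rm av})\|/\sqrt N\le\|\bar g\|+K\|\hat x\|.$$

Under the hypothesis of 2), this inequality also gives $U\le c\|\omega\|^2$. By (15), $U$ decays exponentially, and so do $v$, $\hat x$ and $F(\bar x)$. This proves 2).

For 3), fix any minimizer and put $\xi=m+P(\bar x-\mathbf x^*)$. Then $\dot\xi=-\bar g+O(\eta)$. Convexity gives $\langle\bar g,\bar x-\mathbf x^*\rangle\ge\Phi\ge-\frac K2\|\hat x\|^2$, and hence

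$$\tfrac d{dt}\ln(1+\|\xi\|^2)\le c(\|\omega\|^2+\eta).$$

The right side is integrable, so $\|\xi\|$ has a finite limit. Since $m\to0$, the distance from $x_{\rm av}$ to each minimizer has a finite limit. We finish with Opial's argument: $x_{\rm av}$ has a cluster point, this point is a minimizer by 1), and the distance to it must tend to zero.

The converse follows from the proof of Lemma 1, because the coupling terms of (9) also vanish when the agents have identical $x_i,v_i,y_i,z_i$. □

**Remark 4.** Theorem 2 of [13] assumes strongly convex local costs and $\gamma>1+\ell$. Condition (10) can be met on every strongly connected graph and for every $\ell$, given a positive lower bound on $\gamma$.

## 5 Examples

Both examples are analytic and use rings. By symmetry, $R(t)$ is a scalar matrix, so identical quadratic costs decouple the Fourier modes. We use a standard asymptotic fact [21, Chapter IV]: if $A\phi=\sigma\phi$ and $\Delta(t)$ decays exponentially, then $\dot X=(A+\Delta(t))X$ has a solution with $e^{-\sigma t}X(t)\to\phi$. In the modes below, every eigenvector has a nonzero $x$ component, since $x=0$ forces $v=y=z=0$.

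**Example 1 (the directed algorithm of [13] can diverge).** That algorithm is

$$\dot x=v,\quad \dot v=-\kappa v-y-RLx,\quad \dot y=-y+G(x)-RLz,\quad \dot z=RLy,$$

where we write $\kappa$ for its damping parameter. Theorem 2 of [13] assumes $\gamma>1+\ell$ and that $\kappa$ lies in an interval centered at $2\gamma-\ell$.

Take the directed ring with four nodes and edge weights $4\gamma$, where $\gamma>2$. Let $f_i=x^2/2$ and $\kappa=2\gamma-1$. All the hypotheses hold. The matrix $M$ has the eigenvalue $\lambda=\gamma(1+\mathrm i)$, whose limiting mode has polynomial

$$(\sigma^2+\kappa\sigma+\lambda)(\sigma^2+\sigma+\lambda^2)+\sigma.$$

Put $\sigma=\gamma\tau$ and divide by $\gamma^4$. As $\gamma\to\infty$, the polynomial tends to $(\tau^2+2\tau)(\tau^2+2\mathrm i)$, which has the root $1-\mathrm i$. For large $\gamma$, some trajectory therefore grows exponentially.

**Example 2 (the network term in (10) cannot be dropped).** Fix $\alpha,\beta,\gamma>0$ and suppose that $k\ell\ge8S\gamma^2$. Take $f_i=hx^2/2$ with $kh=8S\gamma^2$. The limiting mode of (9) for an eigenvalue $\lambda$ of $M$ has polynomial

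$$(\sigma+\alpha)(\sigma+\beta)(\sigma+\lambda)^2+kh\sigma.$$

Choose $\tau>0$ with $\tau-P/\tau=\sqrt3S$, and put $\lambda=\gamma(1+\mathrm i\sqrt3)-\mathrm i\tau$. Then $\sigma=\mathrm i\tau$ is a root, because $(1+\mathrm i\sqrt3)^3=-8$.

A ring with weights $Na_+$ and $Na_-$ in its two directions has connectivity $\gamma=(a_++a_-)(1-\cos\frac{2\pi}N)$. Its matrix $M$ has the eigenvalues $\gamma\pm\mathrm i(a_+-a_-)\sin\frac{2\pi}N$. For large $N$, positive weights realize the prescribed $\gamma$ and $\lambda$, and some trajectory oscillates forever.

For $\alpha=\beta$, Theorem 4 thus applies whenever $k\ell<\min\{2\alpha^3,\alpha\gamma^2/6\}$. Its conclusion fails on some graph of connectivity $\gamma$ whenever $k\ell\ge\min\{2\alpha^3,16\alpha\gamma^2\}$. With equal damping, (10) is therefore sharp up to an absolute factor for every $\gamma$.

## 6 Conclusion and future work

For smooth convex costs on connected undirected graphs, algorithms (3) and (4) have exactly the gain range of a single agent with a quadratic cost. On strongly connected directed graphs with $\alpha+\beta\le\gamma/\sqrt3$, the same range is exact for (9), and it guarantees consensus and stationarity even without convexity. The exact directed threshold for larger damping remains open, as does the extension to constrained problems.
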